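# Mode Collapse from Finite Samples: What Lipschitz GANs Learn in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) with a Lipschitz discriminator minimizes a hybrid of an $f$-divergence and the 1-Wasserstein distance. Li and Farnia showed that a mode-seeking hybrid locates a mode of a mixture when the sample size $n$ is at least exponential in the dimension $d$. We determine what happens with fewer samples. For Gaussian mixtures and $1\ll\log n\ll d$, we prove that the centered and scaled empirical objective converges to an entropic transport problem, which depends on the divergence through one explicit number $\tau\in[0,1]$. Even when the generator can represent the data exactly, it learns well-separated modes of weights $w_j$ with weights proportional to $w_j^{1/(1-\tau)}$. At $\tau=1$ it keeps only the heaviest modes. This collapse persists up to $n=d^{3/2}$ for reverse KL, $n=d^3$ for squared Hellinger, and $\log n=6\sqrt{2d}/\lambda$ for Jensen-Shannon, where $1/\lambda$ is the Lipschitz constant. These thresholds are sharp on the logarithmic scale. Mode-covering divergences and the Wasserstein distance have $\tau=0$ and preserve the weights. All of these objectives merge two equal modes below a sharp separation threshold of order $(d/\log n)^{1/4}$.

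## 1 INTRODUCTION

GANs often omit modes of the data or place mass between them. A common explanation is the choice of divergence. Li and Farnia (2023) made this explanation precise for a unimodal generator fitted to a mixture. They gave conditions on $f$ under which the best fit sits on one mode, and showed that Wasserstein distances lack this property. They also extended their guarantee to the hybrid divergence of Lipschitz GANs trained on samples, with an error probability that decays like $n^{-1/d}$.

Two gaps separate this theory from the phenomenon it addresses. First, the guarantee needs exponentially many samples. Second, its generator is too small to fit the data. When the generator can represent the data, all of these divergences have the same population minimizer. Indeed, Goodfellow (2016) argued against blaming the divergence, partly because GANs use fewer modes than their capacity allows. This leads to the following question:

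*If the generator can represent the data and training finds a global optimum, does the divergence still decide which modes are learned?*

We show that in high dimensions it does, and we compute the effect exactly. A generated point is then far from every training point. A mode-seeking hybrid responds by leaving almost all of the data mass untransported. It keeps the training points that are cheapest to reach, and a heavier mode offers more of them. Our contributions are as follows:

- We identify the limit of the empirical objective on Gaussian mixtures throughout the range $1\ll\log n\ll d$. The result covers the Wasserstein GAN and every $f$-divergence tabulated by Li and Farnia except total variation.
- We prove that mode-seeking hybrids raise the mode weights to an explicit power, with a sharp transition to collapse.
- We find the separation below which two equal modes are merged. It follows that an exponential sample size is necessary for the guarantee of Li and Farnia.

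## 2 RELATED WORKS

The hybrid divergence is due to Farnia and Tse (2018), and is an instance of the unbalanced transport problems of Liero et al. (2018). The closest result to ours is Theorem 6.1 of Li and Farnia (2023). Arora et al. (2017) and Feizi et al. (2020) showed that empirical Wasserstein objectives can generalize poorly in high dimensions. Stanczuk et al. (2021) observed that such objectives can prefer cluster centers to real samples. These works do not identify a limiting objective.

Other explanations of mode collapse rely on limited generators (Tanielian et al., 2020; Salmona et al., 2022) or on training dynamics (Brandon et al., 2026). Neither mechanism is present here.

Several ideas in the proof come from elsewhere. Matching with Gumbel noise is known to produce entropic transport (Choo and Siow, 2006; Galichon and Salanié, 2022). That literature assumes the noise, whereas here it arises from the sample. Our extreme-value calculation resembles the random energy model (Derrida, 1981), which Biroli and Mézard (2024) applied to kernel density estimation. The tendency of central points to be nearest neighbors is known as hubness (Radovanović et al., 2010). At $\tau=0$, minimizing our limit is a deconvolution or rate-distortion problem (Rigollet and Weed, 2018), whose splitting transitions were studied by Rose (1994).

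## 3 PRELIMINARIES

### 3.1 The hybrid divergence

Let $f$ be convex with $f(1)=0$ and $f(0)=f(0+)$. If $\tilde P$ has density $\varrho$ with respect to $Q$ and a singular part of mass $s$, then
$$D_f(\tilde P\|Q)=\int f(\varrho)\,dQ+s\lim_{t\to\infty}f(t)/t .$$
An $f$-GAN whose discriminator ranges over the $1/\lambda$-Lipschitz functions minimizes
$$D(P\|Q):=\inf_{\tilde P}\big\{W_1(P,\tilde P)+\lambda D_f(\tilde P\|Q)\big\}.$$

**Definition 3.1.** The divergence is of *seeking type* if the following hold:

- $f\in C^2(0,\infty)$, and $tf''(t)$ is positive and non-increasing.
- After subtracting a multiple of $t-1$, we have $0<-f'(t)\le Ct^{-c}$ for $t\ge1$, for some $c,C>0$. We always use this normalization.

It is of *covering type* if $f$ is finite and strictly convex on $(0,\infty)$ and $f(t)\ge ct\log t$ for large $t$. We also count $D=W_1$ as covering type.

In Table 1 of Li and Farnia (2023), every uniformly mode-seeking divergence is of seeking type, and every mode-covering divergence is of covering type. Define
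$$h(x):=\min_{t\ge0}\{xt+\lambda f(t)\},$$
and let $\theta(x)=h'(x)$ be the minimizer. It is the density worth transporting over a distance $x$. For $W_1$, put $h(x)=x$ and $\theta\equiv1$.

### 3.2 The Gaussian mixture setting

We work in $\mathbb R^r\times\mathbb R^d$. The data and generator distributions are
$$P=\sum_{j=1}^k w_j\,\mathcal N(\mu_j,I),\qquad Q=\sum_{l=1}^m q_l\,\mathcal N(\nu_l,I),$$
with all centers in $\mathbb R^r$. If $r\ge k$, a rotation puts any mixture of $k$ unit Gaussians in this form. The generator is therefore told the relevant subspace. Proposition 4.3 removes this help.

Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$, and let $n_j$ count the samples from component $j$. We fix $f,\lambda,r,k,m$ and the weights $w_j>0$, and let
$$d\to\infty,\qquad n\to\infty,\qquad \log n=o(d).$$
The centers may depend on $d$. We write $\delta=\min_{j\ne j'}\|\mu_j-\mu_{j'}\|$.

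## 4 THE LIMITING OBJECTIVE

For a divergence of seeking type, suppose that
$$a:=\lim\frac{\log\big(1/\theta(\sqrt{2d})\big)}{\log n}\in[0,\infty]$$
exists, as it always does along a subsequence. For covering type, put $a=0$. Define
$$\bar a=\min\{a,\tfrac13\},\qquad \tau=\sqrt{\frac{2\bar a}{1-\bar a}},\qquad \varepsilon=\sqrt{\frac{2d}{(1-\bar a)\log n}} .$$
We describe a generator by its weights $q$ and its costs $\kappa_{jl}=\|\mu_j-\nu_l\|^2/\varepsilon$.

**Table 1:** The exponent $a$, and the sample size up to which $\tau=1$.

| Divergence | $a$ is the limit of | Collapse threshold |
|---|---|---|
| Jensen-Shannon | $2\sqrt{2d}/(\lambda\log n)$ | $n=\exp(6\sqrt{2d}/\lambda)$ |
| Squared Hellinger | $\log d/\log n$ | $n=d^3$ |
| Reverse KL, softened reverse KL, $\mathcal G_{\rm ALT}$ | $\log d/(2\log n)$ | $n=d^{3/2}$ |
| Neyman $\chi^2$ | $\log d/(4\log n)$ | $n=d^{3/4}$ |
| $\alpha$-divergence, $\alpha<1$ | $\log d/((1-\alpha)\log n)$ | $n=d^{3/(1-\alpha)}$ |
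| KL, Pearson $\chi^2$, Jeffreys, $\alpha>1$, $W_1$ | $0$ | none |

The normalizations are those of Li and Farnia. For example, Jensen-Shannon has $f'(t)=\frac12\log\frac t{1+t}$, so $\theta(x)=1/(e^{2x/\lambda}-1)$.

**Definition 4.1.** For $\kappa\in[0,\infty]^{k\times m}$, let
$$\mathcal E_\tau(q,\kappa):=\min_\pi\Big\{\sum_{j,l}\pi_{jl}\kappa_{jl}+I_\pi(J;L)+\frac1\tau D_{\rm KL}(\pi_J\|w)\Big\}.$$
The minimum is over laws $\pi$ of $(J,L)\in[k]\times[m]$ with $L\sim q$. Here $I_\pi$ is mutual information and $\pi_J$ is the law of $J$. When $\tau=0$, the last term is the constraint $\pi_J=w$.

We now state the main result. Its proof is in Appendices A–C.

**Theorem 4.2.** *Let the divergence be of seeking or covering type. There are numbers $A_d$ and $B_d>0$, depending only on $f,\lambda,d,n$, such that*
$$\mathcal L(Q):=\frac{D(\hat P\|Q)-A_d}{B_d}$$
*has the following properties. All limits are in probability.*

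*(i) For every $M<\infty$,*
$$\sup_Q\big[\mathcal E_\tau(q,\kappa\wedge M)-\mathcal L(Q)\big]_+\to0 .$$

*(ii) Let $Q_d$ be deterministic generators with fixed weights $q$, whose costs converge to $\kappa\in[0,\infty]^{k\times m}$. If $\tau=0$, assume that $\kappa$ is finite. Then $\mathcal L(Q_d)\to\mathcal E_\tau(q,\kappa)$.*

*(iii) If $\tau=0$ and $\delta^2/\varepsilon\to\infty$, then $\mathcal L\big(\sum_j\frac{n_j}n\mathcal N(\mu_j,I)\big)$ converges to the entropy $H(w)$.*

The uniform bound (i) controls generators that depend on the data. Parts (ii) and (iii) supply competitors that attain it.

Here is the intuition. Only a fraction $n^{-a}$ of the data mass is transported. Keeping the points of smallest norm lowers the squared distance by about $\sqrt{4da\log n}$. Choosing the best-aligned point among the $n^{1-a}$ kept points lowers it by about $\sqrt{8d(1-a)\log n}$. One nat of choice is worth $\varepsilon/\tau$ at the first stage and $\varepsilon$ at the second. Reweighting the modes uses $D_{\rm KL}(\pi_J\|w)$ nats of the first kind, and matching them uses $I_\pi(J;L)$ nats of the second. The two prices meet at $a=1/3$, beyond which discarding more points no longer helps.

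**Proposition 4.3.** *Suppose that $r\ge k+m$, $a<1/2$ and $n^{1-2a}\ge d^{1+c}$ for some $c>0$. Fix $C$, and suppose that the true centers lie in the ball of radius $(nd)^C$ about the origin of $\mathbb R^{r+d}$. Then Theorem 4.2(i) also holds with the generator's centers ranging over this whole ball.*

For Jensen-Shannon, this range includes both sides of the transition at $a=1/3$. Proposition 4.3 and the next two theorems are proved in Appendix D.

## 5 REWEIGHTING AND MODE COLLAPSE

From now on, $\hat Q$ minimizes $D(\hat P\|Q)$ over a class of generators, up to an error $o(B_d)$.

**Theorem 5.1.** *Suppose that $\delta^2/\varepsilon\to\infty$ and that the class contains $\sum_jq_j\mathcal N(\mu_j,I)$ for every probability vector $q$. Let $\hat p_j$ be the total weight of the components of $\hat Q$ centered within $\sqrt\varepsilon$ of $\mu_j$. Then, in probability:*

- *If $\tau<1$, then*
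$$\hat p_j\to\frac{w_j^{1/(1-\tau)}}{\sum_{i}w_{i}^{1/(1-\tau)}} .$$
- *If $\tau=1$, the sum of $\hat p_j$ over the modes of largest weight tends to $1$.*

The class contains $P$, which is the unique population minimizer. Nevertheless, for unequal weights, the learned weights are consistent if and only if $a=0$. No polynomial sample size achieves this for the seeking divergences in Table 1.

For example, take weights $(3/4,1/4)$ and the squared Hellinger hybrid. With $n=d^3$, the learned weights tend to $(1,0)$. With $n=d^9$, we have $\tau=1/2$ and they tend to $(9/10,1/10)$. The Jensen-Shannon hybrid gives $(1,0)$ at every polynomial sample size, while the Wasserstein GAN gives $(3/4,1/4)$.

Among the named seeking divergences, this reverses the population ordering. Li and Farnia rank Neyman $\chi^2$ above Jensen-Shannon and squared Hellinger in mode-seeking power, yet it is the first to escape collapse as $n$ grows.

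## 6 THE RESOLUTION OF A LIPSCHITZ GAN

When the separation is of order $\sqrt\varepsilon$, the centers are biased as well.

**Theorem 6.1.** *Let $P=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, and suppose that $\delta^2/(2\varepsilon)\to s\in(0,\infty)$. Let the class consist of all generators with $m\ge2$ components. Let $t_*$ be the largest solution of*
$$t=\tanh(st).$$
*Then, with probability tending to one, $\hat Q$ puts weight $1-o(1)$ on components within $o(\delta)$ of $\pm t_*\mu$. If $s\le1$, then $t_*=0$, and the conclusion also holds for $m=1$.*

Thus the generator merges the two modes at their midpoint up to the sharp threshold
$$\delta_c=\Big(\frac{8d}{(1-\bar a)\log n}\Big)^{1/4}.$$
The case $m=1$ lies in the setting of Theorem 6.1 of Li and Farnia (2023), which bounds the distance to the nearest mode by $O(1)$. At $\delta=\delta_c$ that distance is $(\frac12+o(1))\delta_c$, and it diverges whenever $\log n=o(d)$. For divergences of seeking type, their estimator therefore needs exponentially many samples to attain a dimension-free error.

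## 7 CONCLUSION

In high dimensions, a Lipschitz GAN trained on a Gaussian mixture solves an entropic transport problem whose parameters are set by the sample size and the divergence. This one limit yields mode reweighting, mode collapse and over-generalization, with a well-specified generator and exact optimization.

The results concern global optima and discriminators that range over all Lipschitz functions. They are asymptotic, and we give neither convergence rates nor experiments. The scale $B_d$ is small, and for Jensen-Shannon it is exponentially small in $\sqrt d$. It remains open how much of the effect survives with neural discriminators and gradient training, and how the threshold $1/3$ changes for non-Gaussian components.

## A APPENDIX – DUALITY

Let $X_1,\dots,X_n$ be the sample. Call $\psi\in\mathbb R^n$ *admissible* if $\psi\ge0$ or if the divergence is of covering type.

**Lemma A.1.** *For admissible $\psi$ and $Y\sim Q$,*
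$$D(\hat P\|Q)\ge \mathbb E_Y\,h\big(\min_i(\|Y-X_i\|+\psi_i)\big)-\frac1n\sum_i\psi_i .\tag{1}$$
*Conversely, let $\varrho\ge0$, and let $\iota$ be a randomized index with $\mathbb E_Y[\varrho(Y);\iota=i]\le1/n$ for all $i$. For covering type require $\mathbb E\varrho=1$, and for $W_1$ take $\varrho\equiv1$. Then*
$$D(\hat P\|Q)\le\mathbb E_Y\big[\varrho(Y)\|Y-X_\iota\|+\lambda f(\varrho(Y))\big].\tag{2}$$

*Proof.* Take a coupling of $\hat P$ and $\tilde P$, and keep only the part that ends in the absolutely continuous part $\varrho Q$. Each $X_i$ sends it mass at most $1/n$. For covering type, the mass is exactly $1/n$ whenever the objective is finite. The transport cost is therefore at least $\mathbb E_Y[\varrho\min_i(\|Y-X_i\|+\psi_i)]-\frac1n\sum\psi_i$. Adding $\lambda\mathbb Ef(\varrho)$ gives (1).

For (2), let $\tilde P$ be $\varrho Q$ plus the unused mass, left at the points $X_i$. For seeking type this singular part costs nothing, and for covering type it is absent. ∎

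We record some properties of $\theta$. For seeking type, $-\lambda f'(\theta(x))=x$, and $\theta(x)\downarrow0$ as $x\to\infty$. We have $-(\log\theta)'=1/(\lambda\theta f''(\theta))$. Monotonicity of $tf''(t)$ gives $-f'(t)\le Ctf''(t)\log(1/t)$ for $t\le1/2$. Hence, for large $x$,
$$0\le-(\log\theta)'(x)\le C\min\{1,\ x^{-1}\log(1/\theta(x))\}.\tag{3}$$
In particular, $\theta(x)\ge e^{-Cx}$, and $\log\theta(x')\sim\log\theta(x)$ whenever $x'\sim x\to\infty$. The bound on $f'$ at infinity gives $h(x)\ge-C(1+x^{-C})$ for all $x>0$.

For covering type, $\theta$ is continuous and non-increasing on $\mathbb R$. The inequality $x\theta+\lambda f(\theta)\le x$ gives $\theta(x)+|h(x)|\le Ce^{C|x|}$. Except for $W_1$, we also have $\theta(-\infty)=\infty$ and $\theta(\infty)=0$.

For $v\in\mathbb R^k$, define
$$Z_l(v)=\sum_jw_je^{-\kappa_{jl}-(1-\tau)v_j},\qquad \pi^v_{jl}=\frac{q_lw_je^{-\kappa_{jl}-(1-\tau)v_j}}{Z_l(v)},$$
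$$\Gamma(v)=(1-\tau)\sum_jw_j\frac{e^{\tau v_j}-1}{\tau}.$$
At $\tau=0$ we read $\Gamma(v)=\sum_j w_jv_j$. Columns with $q_l=0$ are ignored.

**Lemma A.2.** *Suppose that $\mathcal E_\tau(q,\kappa)<\infty$, with $\kappa$ finite if $\tau=0$. There is $v$ such that*
$$\mathcal E_\tau(q,\kappa)=-\sum_lq_l\log Z_l(v).$$
*If $\tau=1$, then $v=0$. If $\tau<1$, then $\sum_l\pi^v_{jl}=w_je^{\tau v_j}$ for every row with a finite entry. If $\kappa\le M$, then also $\Gamma(v)=0$ and $\|v\|_\infty\le M$.*

*Proof.* Write $p=\pi_J$. The objective equals
$$\langle\pi,\kappa\rangle+D_{\rm KL}(\pi\|w\otimes q)+(\tau^{-1}-1)D_{\rm KL}(p\|w).$$
Since $x\log x$ has slope $-\infty$ at zero, the minimizer is positive wherever $\kappa$ is finite. The Lagrange conditions give $\pi=\pi^v$. For $0<\tau<1$, they give $v_j=\tau^{-1}\log(p_j/w_j)$ on rows with a finite entry, and we put $v_j=0$ on the other rows. For $\tau=0$, we normalize $v$ by $\sum w_jv_j=0$. Substitution gives the value.

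If $\kappa\le M$ and $\tau<1$, comparing two row sums gives $|v_j-v_{j'}|\le M$. Also $\Gamma(v)=0$, so $\min v\le0\le\max v$. ∎

When $\kappa\le M$, this $v$ is a stationary point of the concave function $-\sum_l q_l\log Z_l-\Gamma$. Thus $\mathcal E_\tau$ is the maximum of that function over $[-M,M]^k$. It follows that $\mathcal E_\tau(q,\kappa\wedge M)$ is continuous in $(q,\kappa)$. By compactness of the set of couplings, it increases to $\mathcal E_\tau(q,\kappa)$ as $M\to\infty$.

## B APPENDIX – THE NOISE COORDINATES

We condition throughout on the component labels $J_i$. It suffices to treat label sequences with $n_j/n\to w_j$. Write
$$X_i=(\mu_{J_i}+N_i,\ \xi_i),\qquad Y=(\nu_L+N,\ \zeta),$$
where $N_i,N,\xi_i,\zeta$ are independent standard Gaussian vectors. Put $R_i=\|\xi_i\|$, $b=\|\zeta\|$ and $\rho_i=\|\xi_i-\zeta\|$. Let $U_i$ be the cosine of the angle between $\xi_i$ and $\zeta$. Set
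$$\ell=\log n,\qquad\beta=\frac{\varepsilon}{2\sqrt{2d}}\asymp\ell^{-1/2},\qquad\eta=\Big(\frac{\ell+\sqrt d}d\Big)^{1/4}.$$

Call $b$ *good* if $|b/\sqrt d-1|\le\eta$. Let $\mathcal G$ be the event that $b$ is good and that all the ratios $R_i/\sqrt d$ and $\rho_i/\sqrt{2d}$ are within $\eta$ of $1$. Call a quantity *negligible* if it is $O(e^{-c\eta^2d})$. It stays negligible when multiplied by $e^{O(\ell+\sqrt d)}$. Gaussian concentration shows that $\mathbb P(\mathcal G^c)$ is negligible.

We use three standard facts.

1. Marginals of log-concave functions are log-concave (Prékopa, 1973).
2. If differentiable convex functions converge pointwise on an open convex set to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7).
3. Let $R=\|\xi\|$, and let $g$ be one coordinate of $\xi$. The pair $\big((d-R^2)/\sqrt{4d\ell},\ g/\sqrt{2\ell}\big)$ satisfies a large deviation principle with speed $\ell$ and rate $x^2+y^2$.

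The third fact is the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) for $R^2-g^2$, which is independent of $g$. The term $g^2/\sqrt{d\ell}$ is superexponentially small at speed $\ell$.

### B.1 Potentials and scores

We will construct reference values $x_b$ for good $b$, and a constant $\bar\psi$, depending only on $f,\lambda,d,n$. For other $b$, use the nearest good value. Put
$$\theta_b=\theta(x_b),\qquad\Theta=\mathbb E\theta_b,\qquad d\mathbb P^*=(\theta_b/\Theta)\,d\mathbb P .$$
The change of measure affects only the law of $b$.

**Lemma B.1.** *These quantities can be chosen with the following property. For each fixed $v\in\mathbb R^k$, with $v=0$ if $\tau=1$, there are admissible potentials $\psi_i=\psi(J_i,R_i)$ and scores $W_i=W(J_i,R_i,U_i,b)\in(-\infty,\infty]$ such that, uniformly over good $b$:*

*(a) For seeking type, $x_b\sim\sqrt{2d}$. For covering type, $\Theta=1$ and $|x_b|\le C+|b-\sqrt d|$.*

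*(b) For $|t|\le2\sqrt\ell$,*
$$n\mathbb P(W_i\le t\mid\zeta)=\exp\big(t-(1-\tau)v_{J_i}+o(1+|t|)\big).$$
*The left side is at most $Ce^{t/2}$ for all $t\le0$.*

*(c) If $\zeta,\zeta'$ have good norms and cosine at most $\eta$ in absolute value, then*
$$n\mathbb P\big(W_i(\zeta)\le\sqrt\ell,\ W_i(\zeta')\le\sqrt\ell\big)\le n^{-1/3}.$$

*(d) $\frac1n\sum_i\psi_i=\Theta\big(\bar\psi+\beta\Gamma(v)+o(\beta)\big)$, with the error measured in $L^1$.*

*(e) Put $V_i=(\rho_i+\psi_i-x_b)/\beta$. On $\mathcal G$, we have $V_i\ge W_i-o(1+|W_i|)$ whenever $W_i<\infty$. Also, uniformly in $t$,*
$$n\mathbb P(\mathcal G,\ W_i=\infty,\ V_i\le t\mid\zeta)=o(e^{t+|t|/2}).$$

*(f) $\mathbb E^*\max_i(\rho_i-x_b+\bar\psi)^2=O(\ell)$.*

For $b$ that is not good, we set $W_i=\infty$. By (a), $\Theta\ge e^{-O(\sqrt d)}$ and $\theta_b/\Theta\le e^{O(\sqrt d)}$. So negligible quantities are $o(\beta\Theta)$, and negligible events remain negligible under $\mathbb P^*$.

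*Proof for $\tau>0$.* The pair $(R^2,g)$ has density proportional to $e^{-\alpha/2}(\alpha-g^2)_+^{(d-3)/2}$ at $(\alpha,g)$, which is log-concave. Hence
$$F_b(y,z):=\mathbb P\big(\max(R^2,y)-2bg\le z\big)$$
is log-concave in $(y,z)$. Write $y=d-\sqrt{4d\ell}\,\hat y$ and $z=d-\sqrt{4d\ell}\,\hat z$. For $\hat y,\hat z>0$ and any sequence $b\sim\sqrt d$, fact 3 gives
$$-\ell^{-1}\log F_b(y,z)\to\min_{x\le\hat y}\big\{x^2+\tfrac12(\hat z-x)^2\big\}.\tag{4}$$
The minimizer is $x=\min(\hat y,\hat z/3)$. The limit is continuously differentiable, with partial derivatives $3x-\hat z$ in $\hat y$ and $\hat z-x$ in $\hat z$.

Given $y_0$, define $z_b$ by $nF_b(y_0,z_b)=1$, and put
$$x_b=\sqrt{b^2+z_b},\qquad \bar\psi=\beta(1-\tau)/\tau .$$
Uniformly in $y_0\le d$, we have $z_b=d+O(\sqrt{d\ell})$, which proves (a). By (3), $\log(1/\Theta)/\ell\to a$.

If $a>1$, take $y_0=-\infty$ and read (4) with $\hat y=\infty$. Otherwise, use the intermediate value theorem to choose $y_0\in[0,d]$ with
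$$\mathbb P(R^2\le y_0)=\chi\Theta.$$
Here $\chi=1-\tau$ if $\tau<1$. If $\tau=1$, then $\chi\in[1/\ell,1]$ tends to zero at a slow rate specified in Lemma B.2. The estimates below are uniform in that choice.

At $(y_0,z_b)$ we have $\hat y\to\sqrt a$ and $\hat z\to\sqrt{\bar a}+\sqrt{2(1-\bar a)}$. Fact 2 now turns (4) into the local estimates
$$\varepsilon\,\partial_z\log F_b\to1,\qquad\varepsilon\,\partial_y\log F_b\to-(1-\tau),\tag{5}$$
uniformly within distance $4\varepsilon\sqrt\ell$ of $(y_0,z_b)$. For $a>1$, only the first is needed. Likewise, for $a\le1$, the function $\log\mathbb P(R^2\le y)$ is concave, with derivative $(1+o(1))\sqrt{a\ell/d}$ near $y_0$. This derivative is asymptotic to $\tau/\varepsilon$ if $\tau<1$, and is at least $(1-o(1))/\varepsilon$ otherwise.

For $J_i=j$, put $y_j=y_0+\varepsilon v_j$ and
$$\phi_i=(y_j-R_i^2)_+,\qquad\psi_i=\frac{\phi_i}{2(1-\eta)\sqrt{2d}},\qquad W_i=\frac{\rho_i^2+\phi_i-x_b^2}\varepsilon .\tag{6}$$
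Then $\mathbb P(W_i\le t\mid\zeta)=F_b(y_j,z_b+\varepsilon t)$. Part (b) follows from (5) and log-concavity.

For (c), average the two inequalities defining the event. This replaces $b$ by $\|\zeta+\zeta'\|/2\sim\sqrt{d/2}$. The resulting exponent is $\min_{x\le\hat y}\{x^2+(\hat z-x)^2\}$. It equals $2-a$ if $a\le1/3$, and is at least $3/2$ otherwise.

For (d), integrate $\mathbb P(R^2\le y_j-u)$ over $u\ge0$, using log-concavity for domination. If $\tau<1$, this gives $\mathbb E\phi_i\sim\varepsilon\Theta(1-\tau)e^{\tau v_j}/\tau$. Each $\psi_i$ is an $O(1)$-Lipschitz function of $\xi_i$, so their average has standard deviation $O(n^{-1/2})=o(\beta\Theta)$. If $\tau=1$, then $\psi_i\ge0$ and $\mathbb E\psi_i=o(\beta\Theta)$.

On $\mathcal G$, we have $(\rho_i+\psi_i)^2\ge\rho_i^2+\phi_i=x_b^2+\varepsilon W_i$, and the right side is $(2+o(1))d$. Taking square roots proves (e). Finally,
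$$|\rho_i-x_b|\le\big(|R_i^2-d|+2|\langle\xi_i,\zeta\rangle|+|z_b-d|\big)/x_b,$$
and Gaussian and chi-square tail bounds give (f). ∎

*Proof for $\tau=0$.* Introduce a real parameter $R_0$. For seeking type, call point $i$ *active* if $R_i\le R_0$. For covering type, all points are active. Put $\bar R=\mathbb E[R\mid\text{active}]$, and define $u$ by
$$n\,\mathbb P(\text{active})\,\mathbb P(U\ge u)=1 .$$
The function $G(R,b)=(R^2+b^2-2uRb)^{1/2}$ is a norm. Its tangent plane at $(\bar R,\sqrt d)$ has the form $s_1R+s_2b$. Set
$$x_b=s_1R_0+s_2b,\qquad\bar\psi=s_1(R_0-\bar R).$$
As long as $\mathbb P(\text{active})\ge n^{-1/2}$, we have $\bar R=\sqrt d+O(\sqrt\ell)$ and $s_1,s_2\to1/\sqrt2$.

Choose $R_0$ so that $\Theta=\mathbb P(\text{active})$. For seeking type, apply the intermediate value theorem on the range $n^{-1/2}\le\mathbb P(\text{active})\le1/2$. On this range $x_b\sim\sqrt{2d}$, so $\Theta\to0$ and $\Theta=n^{-o(1)}$. For covering type, the properties of $\theta$ and the sub-Gaussian tails of $b-\sqrt d$ give a solution with $x_{\sqrt d}=O(1)$. For $W_1$, take $x_{\sqrt d}=0$. This proves (a). In all cases $\theta_b/\Theta\le Ce^{C|b-\sqrt d|}$, so $\mathbb E^*(b-\sqrt d)^2=O(1)$.

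Put $W_i'=\sqrt{2d\ell}\,(u-U_i)$. Since $\rho_i^2-G(R_i,b)^2=2R_ib(u-U_i)$, on $\mathcal G$ we have
$$\rho_i=x_b-\bar\psi+s_1(R_i-\bar R)+e_i+(1+o(1))\beta W_i',\tag{7}$$
where convexity and Taylor's theorem give
$$0\le e_i\le C\big((R_i-\bar R)^2+(b-\sqrt d)^2\big)/\sqrt d .$$
This implies (f). Let $W_i=W_i'+v_{J_i}$ for active points, and $W_i=\infty$ otherwise. Let $\psi_i=s_1(R_0-R_i)+\beta v_{J_i}$, replaced by its positive part for seeking type.

The variable $U=g/R$ is independent of $R$ and has a log-concave density. Fact 3 gives $\mathbb P(U\ge x\sqrt{2\ell/d})=n^{-x^2+o(1)}$ for $x>0$. Thus $u\sim\sqrt{2\ell/d}$, and fact 2 proves (b). Log-concavity also gives $n\Theta\,\mathbb P(W_i'\le t)\le e^{t+o(|t|)}$ for all $t$. The event in (c) forces $\xi_i$ to have cosine at least $(\sqrt2-o(1))u$ with $\zeta+\zeta'$. This has probability $n^{-2+o(1)}$.

For seeking type, facts 2 and 3 show that the concave function $\log\mathbb P(R\le x)$ has derivative $o(1/\beta)$ within $O(\beta)$ of $R_0$. Hence
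$$\mathbb P(R\le R_0+\beta x/s_1)\sim\Theta\quad\text{for bounded }x,$$
and this probability is at most $\Theta e^{o(1)x}$ for all $x\ge0$. For either type, it follows that $\mathbb E\psi_i=\Theta(\bar\psi+\beta v_{J_i}+o(\beta))$. The average again fluctuates by $O(n^{-1/2})$, which proves (d).

For active points, (e) follows from (7). For an inactive point, put $T_i=s_1(R_i-R_0)/\beta>0$. Then $V_i\ge T_i+W_i'-o(|W_i'|)$ on $\mathcal G$. The last quantity in (e) is therefore at most
$$e^{t+o(|t|)}\,\Theta^{-1}\mathbb E[e^{-T_i/2};T_i>0].$$
Since $\mathbb P(0<T_i\le x)\le\Theta(e^{o(1)x}-1)$, the factor after the exponential tends to zero. ∎

### B.2 Two further estimates

**Lemma B.2.** *In the construction for $\tau>0$, let $J_i=j$. Uniformly over good $b$:*

*(a) If $\tau<1$, then for fixed $t$ and $u\ge0$,*
$$n\mathbb P(\phi_i>\varepsilon u,\ W_i\le t\mid\zeta)\to(1-\tau)e^{-\tau u}e^{t-(1-\tau)v_j}.$$

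*(b) If $a\le1$, then for $|t|\le2\sqrt\ell$,*
$$n\Theta\sup_R\mathbb P(W_i\le t\mid R_i=R,b)\le c_je^{t+o(1+|t|)},$$
*where $c_j=e^{-v_j}$ if $\tau<1$, and $c_j=o(1)$ if $\tau=1$.*

*Proof.* Let $F_b^-(y,z)=\mathbb P(R^2\le y,\ y-2bg\le z)$. Differentiating the definition of $F_b$ gives $\partial_zF_b^-=-\partial_yF_b$. By (5), this equals $(1-\tau+o(1))\partial_zF_b$. Integrate from $z_b-3\varepsilon\sqrt\ell$, where $F_b$ is smaller by a factor tending to zero. We obtain
$$F_b^-(y,z)=(1-\tau+o(1))F_b(y,z)\tag{8}$$
for $y=y_0+O(\varepsilon)$ and $|z-z_b|\le\varepsilon(2\sqrt\ell+1)$. When $\tau=1$, we let $\chi$ tend to zero more slowly than the error in (8).

The probability in (a) is $F_b^-(y_j-\varepsilon u,\ z_b+\varepsilon(t-u))$. So (a) follows from (5) and (8).

For (b), put $z=z_b+\varepsilon t$, which lies in $(0,y_j)$. The conditional probability is
$$\mathbb P\Big(U\ge\frac{\max(R^2,y_j)-z}{2bR}\Big),$$
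and it is largest at $R^2=y_j$. Call this maximum $S$. Fix $K,c>0$. Since $y_j-z=o(d)$, raising $z$ by $c\varepsilon$ more than compensates for lowering $R^2$ from $y_j$ by at most $K\varepsilon$. Therefore
$$S\cdot\mathbb P(y_j-K\varepsilon\le R^2\le y_j)\le F_b^-(y_j,z+c\varepsilon).$$
Let $K\to\infty$ and $c\to0$ slowly. The probability on the left is then asymptotic to $\chi\Theta e^{\tau v_j}$. Now (8) and Lemma B.1(b) prove the claim. ∎

## C APPENDIX – PROOF OF THEOREM 4.2

Let $\gamma$ be Euler's constant, and set
$$B_d=\beta\Theta,\qquad A_d=\mathbb Eh(x_b)-\Theta\bar\psi-\gamma\beta\Theta .$$

### C.1 Selecting the smallest score

Fix $v$ and a column $\kappa\in[0,\infty]^k$ with a finite entry. Put
$$\omega=\min_i(W_i+\kappa_{J_i}),\qquad Z=\sum_jw_je^{-\kappa_j-(1-\tau)v_j}.$$
The *selection rule* picks the minimizing index if $\omega\le\sqrt\ell$, and *fails* otherwise. Let $p_i$ be the $\mathbb P^*$-probability that it picks $i$, conditional on $\xi_1,\dots,\xi_n$.

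Given $\zeta$, the scores are independent. Lemma B.1(b) therefore gives, uniformly over good $b$,
$$\mathbb P(\omega>t\mid\zeta)\to\exp(-Ze^t).\tag{9}$$
It also gives $\mathbb P(\omega\le-t\mid\zeta)\le Ce^{-t/2}$ for $t\ge0$, and $\mathbb P(\omega>t\mid\zeta)\le\exp(-ce^{t/2})$ for $0\le t\le\sqrt\ell$. These tail bounds justify the limits of expectations below, and show that the rule fails with probability at most $1/n$. Under the limit law, $\mathbb E\omega=-\gamma-\log Z$ and $\mathbb Ee^\omega=1/Z$.

**Lemma C.1.** *For fixed $t$, we have $\mathbb P^*(\omega>t\mid\xi_1,\dots,\xi_n)\to\exp(-Ze^t)$ in probability. Moreover,*
$$\sum_i\mathbb E\big|p_i-\mathbb E[p_i\mid\xi_i]\big|\le n^{-1/7}.$$

*Proof.* For independent pairs of events $(E_i,E_i')$, a telescoping product gives
$$\mathbb P\Big(\bigcap_i(E_i\cup E_i')^c\Big)-\mathbb P\Big(\bigcap_iE_i^c\Big)\mathbb P\Big(\bigcap_iE_i'^c\Big)\le\sum_i\mathbb P(E_i\cap E_i').\tag{10}$$
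Take independent copies $\zeta,\zeta'$ under $\mathbb P^*$. They satisfy the hypothesis of Lemma B.1(c) outside a negligible event. Apply (10) to the events $\{W_i+\kappa_{J_i}\le t\}$ at $\zeta$ and at $\zeta'$. The variance of the conditional probability is then at most $n^{-1/3}$ plus a negligible term. With (9), this proves the first claim.

For the second, condition on $\xi_i$ and apply (10) to the events that another point beats point $i$. A selectable point, and any point that beats it, has score at most $\sqrt\ell$. Hence
$$\operatorname{Var}(p_i\mid\xi_i)\le n^{-1/3}\,\mathbb P^*(W_i\le\sqrt\ell\mid\xi_i)^2+\text{negligible}.$$
Take square roots and expectations, and sum over $i$. By Lemma B.1(b), the result is at most $n^{-1/6}e^{2\sqrt\ell}$ plus a negligible term. ∎

### C.2 The uniform lower bound

Fix $M$, $v$ and a truncation level $M'>0$. Call point $i$ *exceptional* if $W_i=\infty$ or $\|N_i\|>\varepsilon^{1/4}$. Let $\mathcal H$ be the event that $\mathcal G$ holds, $\|N\|\le\varepsilon^{1/4}$, and no exceptional point has $V_i\le M'$. The $N_i$ are independent of the scores, and $\varepsilon\to\infty$. So Lemma B.1(b,e) gives $\mathbb P^*(\mathcal H)\to1$. It also shows that
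$$\Omega=1+M'+(\min_iV_i)_-+(\min_iW_i)_-$$
has exponential tails on $\mathcal G$, uniformly over good $b$.

Let $K_i$ be the squared distance between $X_i$ and $Y$ in the first $r$ coordinates. On $\mathcal G$,
$$\|X_i-Y\|\ge\rho_i+(1-o(1))\beta\min(K_i/\varepsilon,M).$$
If $\|N_i\|,\|N\|\le\varepsilon^{1/4}$, the minimum is at least $(\kappa_{J_iL}\wedge M)-o(1)$, uniformly in all centers. Write $\omega_l$ for $\omega$ computed with column $l$ of $\kappa\wedge M$. On $\mathcal H$, we get
$$\min_i(\|X_i-Y\|+\psi_i)\ge x_b+\beta\big((\omega_L\wedge M')-o(\Omega)\big).\tag{11}$$
On $\mathcal G\setminus\mathcal H$, the left side is at least $x_b-\beta\Omega$.

We now apply the increasing function $h$ and linearize at $x_b$.

- For seeking type, the left side of (11) is at least $\sqrt d$ on $\mathcal G$. By (3), the loss from linearization is at most $C\beta\theta_b\Omega(e^{C\beta\Omega}-1)$.
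- For covering type, the loss is at most $C\beta\Omega\sup_{|x|\le C\beta\Omega}|\theta(x_b+x)-\theta(x_b)|$. Here $x_b$ is sub-Gaussian, and $\theta$ is continuous with at most exponential growth.

In either case the expected loss is $o(\beta\Theta)$. The event $\mathcal G^c$ contributes a negligible loss by Cauchy-Schwarz. Indeed, the bounds in Appendix A show that $h(x_b)$ and the negative part of $h(\min_i(\rho_i+\psi_i))$ have second moments $e^{O(\ell+\sqrt d)}$.

Inserting these estimates and Lemma B.1(d) into (1) gives
$$\mathcal L(Q)\ge\gamma+\sum_lq_l\,\mathbb E^*[\omega_l\wedge M'\mid\xi_1,\dots,\xi_n]-\Gamma(v)-o(1).$$
The error tends to zero in $L^1$ and depends on neither $q$ nor the centers.

By Lemma C.1 and the lower-tail bound, each conditional expectation converges in $L^1$ to its value under the limit law in (9). It is 1-Lipschitz in the column, so the convergence is uniform over $[0,M]^k$. Let $M'\to\infty$, and let $v$ range over increasingly fine finite nets of $[-M,M]^k$, keeping $v=0$ if $\tau=1$. Lemma A.2 yields
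$$\mathbb E\sup_Q\big[\mathcal E_\tau(q,\kappa\wedge M)-\mathcal L(Q)\big]_+\to0 .\tag{12}$$
This proves (i).

### C.3 The upper bound

By (12), part (ii) follows once we show that $\limsup\mathbb E\mathcal L(Q_d)\le\mathcal E_\tau(q,\kappa)$ whenever the right side is finite. We use (2) with $\varrho(Y)=\theta_b$. If a randomized index $\iota$ satisfies the capacity constraints
$$\mathbb P^*(\iota=i\mid X_1,\dots,X_n)\le\frac1{n\Theta}\quad\text{for all }i,\tag{13}$$
then
$$\mathbb E\mathcal L(Q_d)\le\gamma+\beta^{-1}\mathbb E^*\big[\|Y-X_\iota\|-x_b+\bar\psi\big].\tag{14}$$

Take $v$ from Lemma A.2. If $0<\tau<1$, add a small constant $\sigma>0$ to all its coordinates, which leaves $\pi^v$ unchanged. Given $L=l$, apply the selection rule to column $l$ of the limiting matrix $\kappa$. Let $i^*$ be the selected index, and let $p_i$ now be averaged over $L$.

**Step 1: the constraints hold on average.** We arrange that
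$$n\Theta\,\mathbb E[p_i\mid\xi_i]\le1 .\tag{15}$$
If $a>1$, this holds because $n\Theta\to0$.

Suppose that $0<a\le1$ and $J_i=j$. Given $b$, rotation invariance makes the minimum over the other points independent of $(\xi_i,U_i)$. This minimum has the limit law (9). Integrating Lemma B.2(b) against it gives
$$n\Theta\,\mathbb E[p_i\mid\xi_i]\le c_j\sum_l\frac{q_le^{-\kappa_{jl}}}{Z_l(v)}+o(1).$$
By Lemma A.2, this is at most $e^{-\tau\sigma}+o(1)$ if $\tau<1$. It is $o(1)$ if $\tau=1$.

Suppose that $\tau=0$. By Lemma B.1(b), class $j$ is selected with probability tending to $\sum_l\pi^v_{jl}=w_j$. With probability $o(1)$, use instead a column whose only finite entry is a zero. We can choose these replacements so that each class $j$ is selected with probability at most $n_j/n$. Since $\kappa$ is finite, this changes the expected cost by $o(\beta)$. By symmetry, $\mathbb E[p_i\mid\xi_i]$ takes one common value for active points of class $j$, and is zero otherwise. Each point is active with probability $\Theta$, so (15) follows.

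**Step 2: enforcing the constraints.** By (15) and Lemma C.1, the total expected excess over the capacities in (13) is at most $n^{-1/7}$. Divert this excess, and the mass on which the rule fails, to points with spare capacity.

For seeking type, $\Theta\to0$, so each class alone has enough capacity. We divert within the selected class, and send failures to a class with finite cost. For covering type, the total capacity is $1$, and all costs are finite.

The resulting index $\iota$ satisfies (13) and does not depend on $N$ or the $N_i$. It equals $i^*$ except with $\mathbb P^*$-probability at most $2n^{-1/7}$. By Lemma B.1(f) and Cauchy-Schwarz, this event contributes $o(1)$ to (14).

**Step 3: the cost.** On $\mathcal G$, we have $\|Y-X_\iota\|\le\rho_\iota+(1+o(1))\beta K_\iota/\varepsilon$. Averaging over $N$ and the $N_i$ turns $K_\iota/\varepsilon$ into $\kappa_{J_\iota L}+o(1)$. In the rest of this step, expectations are restricted to the event that the rule succeeds.

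For $\tau>0$, concavity of the square root and (6) give
$$\rho_{i^*}-x_b\le\frac{\varepsilon W_{i^*}-\phi_{i^*}}{2x_b}.$$
By Lemmas B.1(b) and B.2(a), the scores converge to a Poisson process in which $\phi_i/\varepsilon$ is an independent mark, with tail $(1-\tau)e^{-\tau u}$. Fatou's lemma gives $\liminf\mathbb E^*\phi_{i^*}/\varepsilon\ge(1-\tau)/\tau$, and this is trivial when $\tau=1$. This term cancels $\bar\psi/\beta$ in (14).

For $\tau=0$, use (7). Selection depends on the radii only through activity, so $R_{i^*}$ has the law of an active radius. Its mean is $\bar R$. Its density is $e^{-V}$ on an interval, with $V''\ge1$, so its variance is at most $1$ (Brascamp and Lieb, 1976). Therefore $\mathbb E^*e_{i^*}=O(d^{-1/2})=o(\beta)$. Also $\mathbb E^*v_{J_{i^*}}\to\sum_jw_jv_j=0$.

In both cases, (14) and (9) give
$$\limsup\mathbb E\mathcal L(Q_d)\le\gamma+\lim\mathbb E^*[W_{i^*}+\kappa_{J_{i^*}L}]=-\sum_lq_l\log Z_l(v).$$
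The right side is $\mathcal E_\tau(q,\kappa)$, plus $(1-\tau)\sigma$ when the shift was used. Letting $\sigma\to0$ proves (ii).

For (iii), take $v=0$ and select only within class $L$. Class $j$ then receives probability exactly $n_j/n$, counting failures. No replacement is needed in Step 1, and Step 2 can be carried out within each class. Since $Z_l=w_l$, the upper bound is $H(w)$. It matches (12) as $M\to\infty$. ∎

## D APPENDIX – PROOFS OF PROPOSITION 4.3 AND THEOREMS 5.1 AND 6.1

*Proof of Proposition 4.3.* The centers of $P$ and of any one generator lie in an $r$-dimensional subspace. The error in (12) does not depend on the centers. By rotation invariance,
$$\mathbb E\mathcal L(Q)\ge\mathcal E_\tau(q,\kappa\wedge M)-o(1)$$
uniformly over deterministic $Q$.

Changing $\hat P$ changes $D$ by at most the corresponding $W_1$ distance. Given the labels, $D$ is therefore an $n^{-1/2}$-Lipschitz function of the Gaussian noise in the sample. Hence
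$$\mathbb P\big(\mathcal L(Q)\le\mathbb E\mathcal L(Q)-t\big)\le e^{-nB_d^2t^2/2}.$$
Since $B_d=n^{-a+o(1)}$, the hypothesis gives $nB_d^2\gg d\log(nd)$. A union bound therefore applies to a parameter grid of mesh $(nd)^{-C'}$, for any fixed $C'$.

It remains to pass from the grid to all generators. Moving each center by at most $s$ changes $D$ by at most $s$. To see this, attach component labels to the absolutely continuous part of $\tilde P$, translate each piece with its component, and apply data processing. Next, $D$ is nonnegative and convex in $q$. If $q'\ge(1-s)q$, then $D$ at $q'$ is at most $D$ at $q$ plus $s\sup_QW_1(\hat P,Q)$. This supremum is $(nd)^{O(1)}$ with probability tending to one. For large $C'$, both errors are $o(B_d)$. Continuity of $\mathcal E_\tau(q,\kappa\wedge M)$ completes the proof. ∎

For the two theorems, regard $(\hat q,\hat\kappa)$ as a random element of the compact product of a simplex and $[0,\infty]^{k\times m}$. Suppose that the class contains competitors with $\mathcal L\to e_*$. By Theorem 4.2(i), every subsequential limit in distribution of $(\hat q,\hat\kappa)$ satisfies $\mathcal E_\tau(q,\kappa\wedge M)\le e_*$ almost surely, for every $M$. Hence
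$$\mathcal E_\tau(q,\kappa)\le e_*\quad\text{almost surely}.\tag{16}$$
The same argument applies to the larger class in Proposition 4.3.

*Proof of Theorem 5.1.* Since $\delta^2/\varepsilon\to\infty$, each limiting column has at most one finite entry. When $\mathcal E_\tau$ is finite, $J$ is therefore a function $j(L)$. Writing $p$ for its law,
$$\mathcal E_\tau(q,\kappa)=\sum_lq_l\kappa_{j(l)l}+H(p)+\tau^{-1}D_{\rm KL}(p\|w).$$
For $0<\tau<1$, the last two terms equal $\frac{1-\tau}\tau D_{\rm KL}(p\|p^*)$ plus a constant, where $p_j^*\propto w_j^{1/(1-\tau)}$. For $\tau=1$, they equal $-\sum_jp_j\log w_j$. For $\tau=0$, they force $p=w$ and equal $H(w)$.

Theorem 4.2(ii) or (iii) supplies a competitor with the true centers that attains the minimum. By (16), $p$ is a minimizer and $\kappa_{j(l)l}=0$ whenever $q_l>0$. At such a limit point, $\hat p$ converges to $p$. ∎

*Proof of Theorem 6.1.* After a rotation, $\mu/\sqrt\varepsilon\to u$ with $\|u\|^2=s/2$. Write $x_l$ for the limit of $\nu_l/\sqrt\varepsilon$, possibly at infinity. Then
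$$\mathcal E_\tau\ge\mathcal E_1=\sum_lq_l\Phi(x_l),\qquad\Phi(x)=\|x\|^2+\|u\|^2-\log\cosh(2\langle u,x\rangle).$$
The function $\Phi$ is coercive, and its minimizers lie on the line through $u$. Its derivative in $t$ at $x=tu$ is $s(t-\tanh(st))$. Its minimizers are therefore exactly $\pm t_*u$.

For the generator with equal weights at $\pm t_*\mu$, the optimal coupling for $\mathcal E_1$ has $\pi_J=w$ by symmetry. So this generator attains $\mathcal E_\tau=\min\Phi$ for every $\tau$. When $s\le1$, we have $t_*=0$, and one component suffices. Theorem 4.2(ii) and (16) now force every component of positive limiting weight to lie at $\pm t_*u$. ∎
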